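\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{booktabs,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{assume}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Proof of the Convergence Rate of Stochastic Mirror Descent\\
for Nonsmooth Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

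\begin{abstract}
We give a short, self-contained proof of the theorem of Zhang and He on the stationary convergence of Stochastic Mirror Descent (SMD) for relatively weakly convex composite problems. The assumptions, stepsizes, stationarity measure and constants are exactly theirs. The proof evaluates the model used by SMD at three points: the current iterate, its proximal point, and the next iterate. Each of the three differences around this triangle has a one-line lower bound. The differences add up to zero, and the theorem follows by summing over the iterations. Changing one of the three lines covers relatively continuous objectives.
\end{abstract}

\section{Introduction}

The subject of this paper is the stochastic composite problem
\begin{equation}\label{eq:obj}
\min_{x\in X}\;T(x):=f(x)+r(x),
\end{equation}
in which $X$ is a closed convex set, $r$ is a convex regularizer, and $f$ is accessed through unbiased stochastic subgradients. The function $f$ may be both nonsmooth and nonconvex, but $f+\rho\omega$ is convex for some $\rho>0$ and some strongly convex reference function $\omega$. Given a stochastic subgradient $G_t$ at $x_t$ and a stepsize $\alpha_t>0$, the composite form of Stochastic Mirror Descent \citep{duchi2010} moves to
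\begin{equation}\label{eq:SMD}
x_{t+1}=\argmin_{u\in X}\Big\{\la G_t,u\ra+r(u)+\frac{1}{\alpha_t}D(u,x_t)\Big\},
\end{equation}
where $D$ is the Bregman divergence of $\omega$. \citet[Theorem~3.1]{zhang2018} bounded the expected symmetrized divergence between a randomly chosen iterate and its proximal point, and obtained the rate $\mathcal{O}(1/\sqrt N)$ after $N$ steps. Our aim is to prove their bound as directly as possible.

\subsection{Related Works}

The central idea in this area is due to \citet{davis2018a}, who worked in the Euclidean setting. They used the Moreau envelope as a potential, and bounded its value at the next iterate by testing the proximal point of the current one. Their argument for the projected method is short. For a general regularizer they gave a second argument, based on nonexpansiveness, which restricts both the stepsizes and the envelope parameter.

\citet{zhang2018} and, independently, \citet{davis2018b} carried this idea to Bregman geometry. The latter work treats general stochastic models and controls a one-sided divergence. \citet{fatkhullin2024} studied relatively smooth $f$, with a potential that adds a stepsize-weighted objective gap to the envelope. Recently, \citet{jiang2026} bounded the symmetrized divergence for stochastic models with nonconvex regularizers, with different constants and a cap on the stepsizes. The envelope also appears in online learning. \citet{cai2025} use it in a very short proof that mirror descent has small regret against proximal deviations, and \citet{soleymani2026} extend this to a larger class of deviations.

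\begin{table}[htbp]
\centering
\footnotesize
\renewcommand\arraystretch{1.3}
\caption{Stationarity guarantees for stochastic subgradient and mirror methods}
\label{tab:comparison}
\begin{tabular}{llll}
\toprule
Analysis & Setting & Measure & Stepsizes\\
\midrule
\citet{davis2018a} & Euclidean, $r=0$ & $\Delta_\lambda(x)$ & arbitrary\\
\citet{davis2018a} & Euclidean & $\Delta_\lambda(x)$ & capped\\
\citet{davis2018b} & Bregman, models & $D(\hat x,x)$ & non-increasing, capped\\
\citet{fatkhullin2024} & Bregman, rel.\ smooth & forward--backward & non-increasing, capped\\
\citet{jiang2026} & Bregman, models & $\Delta_\lambda(x)$ & non-increasing, capped\\
\citet{zhang2018}; this paper & Bregman & $\Delta_\lambda(x)$ & non-increasing\\
\bottomrule
\multicolumn{4}{c}{The proximal point $\hat x$ and the measure $\Delta_\lambda(x)$ are defined in \eqref{eq:envelope} and \eqref{eq:measure}.}
\end{tabular}
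\end{table}

Table~\ref{tab:comparison} lists the stationarity results. As stated, none of the others contains the theorem of Zhang and He. Their own proof is the simplest earlier proof of the full statement that we know, so we compare ours with it.

\subsection{Contribution}

The original proof has three stages. It first expands the next value of the envelope into four terms and estimates them separately. It then sums over the iterations, treating the regularizer by summation by parts, to bound an auxiliary function gap at the output. Finally it converts that gap into the stationarity measure, using a growth inequality for the proximal subproblem and a regrouping of divergences.

We replace these stages by the identity
\begin{equation}\label{eq:triangle}
\big[m(x_t)-m(\hat x_t)\big]+\big[m(\hat x_t)-m(x_{t+1})\big]+\big[m(x_{t+1})-m(x_t)\big]=0,
\end{equation}
where $m=\la G_t,\cdot\ra+r$ is the model in \eqref{eq:SMD} and $\hat x_t$ is the proximal point of $x_t$. Both $\hat x_t$ and $x_{t+1}$ are mirror steps from $x_t$ on \emph{convex} functions, so the same lemma bounds the first two brackets from below. The first gives the symmetrized divergence in one piece, and the second gives the increment of the envelope. Young's inequality bounds the third. The resulting recursion already contains the stationarity measure and telescopes as it stands, with no summation by parts and no conversion at the end. The one lemma is proved here in a single display, and neither the three-point identity nor any computation with $\nabla\omega$ is needed.

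The gain is a shorter and more transparent derivation, and we do not claim a new mechanism. The envelope comparison is that of \citet{davis2018a}, and each elementary inequality below has a counterpart in \citet{zhang2018}. Placing a stepsize-weighted term in the potential follows \citet{fatkhullin2024}.

\subsection{Paper Organization}

Section~\ref{sec:prelim} contains the definitions and the lemma. Section~\ref{sec:main} states and proves the theorem. Section~\ref{sec:extension} treats relatively continuous objectives.

\section{Relative Weak Convexity and Bregman Stationarity}\label{sec:prelim}

The definitions in this section follow \citet{zhang2018}.

\subsection{Relatively Weakly Convex Functions}

Fix a nonempty closed convex subset $X$ of a finite-dimensional Euclidean space, together with a norm $\|\cdot\|$ and its dual $\|\cdot\|_*$. Let $\omega:X\to\RR$ be continuously differentiable and $1$-strongly convex, so that
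\begin{equation}\label{eq:bregman}
D(u,x):=\omega(u)-\omega(x)-\la\nabla\omega(x),u-x\ra\geq\tfrac12\|u-x\|^2\qquad\text{for all }u,x\in X.
\end{equation}

\begin{defn}[Relative weak convexity and subgradients]
A function $f:X\to\RR$ is \emph{$\rho$-relatively weakly convex} if $f+\rho\omega$ is convex on $X$. In that case $\partial f(x)$ denotes the set of vectors $g$ with
\begin{equation}\label{eq:subgradient}
f(u)+\rho D(u,x)\geq f(x)+\la g,u-x\ra\qquad\text{for all }u\in X.
\end{equation}
\end{defn}

Since $D(\cdot,x)$ differs from $\omega$ by an affine function, $f+\rho D(\cdot,x)$ is then convex for every $x\in X$.

\subsection{Bregman Moreau Envelope and Proximal Point}

\begin{defn}[Envelope and proximal point]
For $0<\lambda<1/\rho$ and $x\in X$, set
\begin{equation}\label{eq:envelope}
T_\lambda(x):=\min_{u\in X}\Big\{T(u)+\frac1\lambda D(u,x)\Big\},\qquad
\hat x:=\argmin_{u\in X}\Big\{T(u)+\frac1\lambda D(u,x)\Big\}.
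\end{equation}
\end{defn}

The only fact we need about such minimizers is the classical three-point inequality \citep{chen1993}. We include a direct proof.

\begin{lm}[Mirror step]\label{lem:step}
Let $\phi:X\to\RR$ be convex, let $x\in X$, and let $z$ minimize $\phi+D(\cdot,x)$ over $X$. Then
\begin{equation}\label{eq:step}
\phi(u)-\phi(z)\geq D(u,z)-D(u,x)+D(z,x)\qquad\text{for all }u\in X.
\end{equation}
\end{lm}

\begin{proof}
The function $Q:=\phi+D(\cdot,x)-D(\cdot,z)$ is convex, because the difference of the two divergences is affine. Put $u_s:=z+s(u-z)$ for $s\in(0,1]$. Convexity of $Q$, minimality of $z$ and differentiability of $\omega$ give, in this order,
\[
s\,[Q(u)-Q(z)]\geq Q(u_s)-Q(z)\geq-D(u_s,z)=o(s).
\]
Dividing by $s$ and letting $s\downarrow0$ yields $Q(u)\geq Q(z)$, which is \eqref{eq:step}.
\end{proof}

\subsection{Stationarity Measure}

The \emph{Bregman stationarity} of a point $x\in X$ is
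\begin{equation}\label{eq:measure}
\Delta_\lambda(x):=\frac{1}{\lambda^2}\big(D(x,\hat x)+D(\hat x,x)\big).
\end{equation}
It vanishes exactly when $x=\hat x$, and by \eqref{eq:bregman} it dominates $\|x-\hat x\|^2/\lambda^2$. For $z=\hat x$ and $u=x$, the right-hand side of \eqref{eq:step} equals $\lambda^2\Delta_\lambda(x)$.

\section{Stationary Convergence of Stochastic Mirror Descent}\label{sec:main}

We list the hypotheses and the algorithm, state the theorem, and then prove it.

\subsection{Problem Setting and Assumptions}

\begin{assume}\label{as:main}
With $X$ and $\omega$ as in Section~\ref{sec:prelim}, problem \eqref{eq:obj} has the following properties.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $f:X\to\RR$ is $\rho$-relatively weakly convex.
\item A measurable oracle $G$ satisfies $\EE_\xi[G(x,\xi)]\in\partial f(x)$ for every $x\in X$.
\item $\EE_\xi\|G(x,\xi)\|_*^2\leq L^2$ for every $x\in X$.
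\item $r:X\to\RR$ is closed, convex and nonnegative.
\item $T_{\min}:=\inf_X T$ is finite.
\end{enumerate}
\end{assume}

\subsection{Stochastic Mirror Descent (SMD)}

\begin{algorithm}[H]
\caption{Stochastic Mirror Descent}\label{alg:SMD}
\begin{algorithmic}
\STATE Given $x_0\in X$ and stepsizes $\alpha_0,\dots,\alpha_{N-1}>0$
\FOR{$t=0,\dots,N-1$}
\STATE Draw an independent copy $\xi_t$ of $\xi$, set $G_t:=G(x_t,\xi_t)$, and compute $x_{t+1}$ by \eqref{eq:SMD}
\ENDFOR
\STATE Return $x_R$, where $R\in\{0,\dots,N-1\}$ is drawn independently with $\mathbb{P}(R=t)\propto\alpha_t$
\end{algorithmic}
\end{algorithm}

All the points involved are well defined. By (ii) and \eqref{eq:subgradient}, $f$ is lower semicontinuous. The objectives in \eqref{eq:SMD} and \eqref{eq:envelope} are therefore closed and strongly convex, so each has a unique minimizer, which depends continuously on the linear term. In particular, $x_t$ and $\hat x_t$ are measurable functions of $\xi_0,\dots,\xi_{t-1}$. We write $\EE_t$ for the expectation over $\xi_t$ with these earlier samples fixed.

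\subsection{Convergence Results}

\begin{thm}[\citealp{zhang2018}]\label{thm:main}
Let Assumption~\ref{as:main} hold and let $\alpha_0\geq\dots\geq\alpha_{N-1}>0$. For every $\hat\rho>\rho$, the output of Algorithm~\ref{alg:SMD} satisfies
\begin{equation}\label{eq:main}
\EE\big[\Delta_{1/\hat\rho}(x_R)\big]\leq\frac{\hat\rho}{\hat\rho-\rho}\cdot
\frac{T_{1/\hat\rho}(x_0)-T_{\min}+\hat\rho\,\alpha_0\,r(x_0)+\frac{\hat\rho L^2}{2}\sum_{t=0}^{N-1}\alpha_t^2}{\sum_{t=0}^{N-1}\alpha_t}.
\end{equation}
\end{thm}

Substituting $\hat\rho=2\rho$ and a constant stepsize gives the rate.

\begin{cor}\label{cor:rate}
Under Assumption~\ref{as:main}, if $\alpha_t\equiv c/\sqrt N$ with $c>0$, then\footnote{Corollary~3.1 and Theorem~4.1 of \citet{zhang2018} print the last term without the factor $2\rho$ that \eqref{eq:main} produces. The factor is needed. Take $X=[0,1]$, $\omega(x)=x^2/2$, $f=0$, $G=0$, $r(x)=4x$, $\rho=c=2$, $L=1/2$ and $x_0=N=1$. Then $\Delta_{1/4}(x_0)=16$, while the bound without the factor equals $12$. Their main theorem is unaffected.}
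\begin{equation}
\EE\big[\Delta_{1/(2\rho)}(x_R)\big]\leq
2\left(\frac{T_{1/(2\rho)}(x_0)-T_{\min}+\rho c^2L^2}{c\sqrt N}+\frac{2\rho\,r(x_0)}{N}\right).
\end{equation}
\end{cor}

\subsection{Convergence Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\lambda:=1/\hat\rho$ and $\kappa:=\hat\rho-\rho$. Fix $t$, write $x,x^+,\alpha$ for $x_t,x_{t+1},\alpha_t$, and consider the two convex functions
\[
m:=\la G_t,\cdot\ra+r,\qquad \psi:=T+\rho D(\cdot,x).
\]
By definition, $\hat x$ minimizes $\psi/\kappa+D(\cdot,x)$ and $x^+$ minimizes $\alpha m+D(\cdot,x)$, so Lemma~\ref{lem:step} applies to both points. We bound the three brackets in \eqref{eq:triangle}.

The subgradient inequality \eqref{eq:subgradient} with $g=\EE_t[G_t]$, followed by the lemma with $(z,u)=(\hat x,x)$, gives
\begin{equation}\label{eq:side1}
\EE_t\big[m(x)-m(\hat x)\big]\geq\psi(x)-\psi(\hat x)\geq\kappa\lambda^2\Delta_\lambda(x).
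\end{equation}
The lemma with $(z,u)=(x^+,\hat x)$, and the fact that $\hat x$ is feasible for $T_\lambda(x^+)$ and optimal for $T_\lambda(x)$, give
\begin{equation}\label{eq:side2}
\alpha\big[m(\hat x)-m(x^+)\big]-D(x^+,x)\geq D(\hat x,x^+)-D(\hat x,x)\geq\lambda\big[T_\lambda(x^+)-T_\lambda(x)\big].
\end{equation}
Young's inequality and \eqref{eq:bregman} give
\begin{equation}\label{eq:side3}
\alpha\big[m(x^+)-m(x)\big]+D(x^+,x)\geq\alpha\big[r(x^+)-r(x)\big]-\tfrac12\alpha^2\|G_t\|_*^2.
\end{equation}

Add \eqref{eq:side2} and \eqref{eq:side3}, apply $\EE_t$, and add $\alpha$ times \eqref{eq:side1}. The left-hand sides cancel. Set $\alpha_N:=0$ and $V_t:=\lambda[T_\lambda(x_t)-T_{\min}]+\alpha_tr(x_t)\geq0$. Since $\alpha_{t+1}r(x^+)\leq\alpha_tr(x^+)$, we obtain
\begin{equation}\label{eq:recursion}
\EE_t[V_{t+1}]+\kappa\lambda^2\alpha_t\Delta_\lambda(x_t)\leq V_t+\tfrac12\alpha_t^2L^2.
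\end{equation}
Every term is nonnegative, so total expectations exist, and they are finite by induction on $t$. Summing over $t<N$ yields $\kappa\lambda^2\sum_t\alpha_t\EE[\Delta_\lambda(x_t)]\leq V_0+\frac12L^2\sum_t\alpha_t^2$. Division by $\kappa\lambda^2\sum_t\alpha_t$ gives \eqref{eq:main}.
\end{proof}

\begin{remark}[Sharpness]
None of the three terms in the numerator of \eqref{eq:main} can be multiplied by an absolute constant smaller than one. Take $X=[0,1]$, $\omega(x)=x^2/2$, $f(x)=r(x)=x$, $G\equiv1$, $L=N=x_0=\alpha_0=1$ and $\hat\rho=2$. Every $\rho\in(0,2)$ is admissible. Here $\hat x_0=0$ and $\Delta_{1/2}(x_0)=4$, while the envelope gap, the regularizer term and the oracle term equal $1$, $2$ and $1$. The right-hand side of \eqref{eq:main} is $8/(2-\rho)$, which tends to $4$ as $\rho\downarrow0$.
\end{remark}

\section{Extension to Relatively Continuous Problems}\label{sec:extension}

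The size of the oracle enters the proof only through \eqref{eq:side3}. We can therefore allow the weaker moment condition of \citet{lu2017}, as in Section~4 of \citet{zhang2018}.

\begin{defn}[Stochastic relative continuity]
The oracle is \emph{$L$-relatively continuous} if
\begin{equation}\label{eq:SRC}
\EE_\xi\|G(x,\xi)\|_*^2\leq L^2\,\frac{2D(u,x)}{\|u-x\|^2}\qquad\text{for all distinct }u,x\in X.
\end{equation}
\end{defn}

\begin{thm}\label{thm:relative}
Theorem~\ref{thm:main} and Corollary~\ref{cor:rate} remain true when Assumption~\ref{as:main}(iii) is replaced by \eqref{eq:SRC}.
\end{thm}

\begin{proof}
We may assume that $X$ has more than one point. Following \citet{lu2017}, we apply Young's inequality with the weight $\sigma(x):=\inf_{u\in X\setminus\{x\}}2D(u,x)/\|u-x\|^2\in[1,\infty)$:
\[
\alpha\la G_t,x^+-x\ra+D(x^+,x)\geq-\alpha\|G_t\|_*\|x^+-x\|+\frac{\sigma(x)}{2}\|x^+-x\|^2\geq-\frac{\alpha^2\|G_t\|_*^2}{2\sigma(x)}.
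\]
Thus \eqref{eq:side3} holds with $\|G_t\|_*^2/\sigma(x)$ in place of $\|G_t\|_*^2$. By \eqref{eq:SRC}, the mean of this quantity under $\EE_t$ is at most $L^2$, so \eqref{eq:recursion} and the rest of the proof are unchanged.
\end{proof}

\begin{remark}[Deterministic setting]
With exact subgradients, only $R$ is random. The left-hand side of \eqref{eq:main} is then a weighted average over the iterates, so the same bounds hold for $\min_{t<N}\Delta_{1/\hat\rho}(x_t)$.
\end{remark}

\section{Conclusion}

The convergence theorem of Zhang and He, with its exact constants, follows from three inequalities, one for each side of the triangle formed by an iterate, its proximal point and its successor. One side measures stationarity, one tracks the envelope, and one accounts for the size of the step. Only the last involves the moment assumption, so it is the only line that changes under relative continuity.

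\end{document}
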